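\documentclass[final,3p]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dist}{\operatorname{dist}}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{The optimal order of the fictitious domain approximation\\ for plates with continuous boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the penalization of a simply supported plate occupying a plane domain of class $\mathcal{C}$, possibly with holes and cusps. Tiba and Murea proved its weak convergence in $H^1$. We determine the order of convergence in terms of the modulus of continuity of the boundary. For H\"older boundaries of exponent $\alpha<1$, the error is $O\big((\epsilon|\log\epsilon|)^{\alpha/(1+\alpha)}\big)$ in $L^2$, and the square root of this in $H^1$. The estimates are uniform with respect to the geometry and apply to shape optimization problems. Examples show that the order, including the logarithm, cannot be improved for any modulus.
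\end{abstract}

\end{frontmatter}

\section{Introduction}

Fixed domain methods replace a boundary value problem on a complicated or unknown set $\Omega$ by a problem on a larger, simple set $D$. For Dirichlet conditions, one may add to the equation a term of order zero, with coefficient $1/\epsilon$ outside $\Omega$. The use of this idea in optimal design is described in Neittaanm\"aki, Pennanen, Tiba \cite{NPT} and Neittaanm\"aki, Tiba \cite{NT}. It was applied to simply supported plates in Tiba, Murea \cite{TM}. Their approximation result, \cite[Proposition 2.1]{TM}, gives weak convergence in $H^1$ and strong convergence in $L^2$, without a rate, if $\Omega$ is of class $\mathcal{C}$, that is, locally the epigraph of a continuous function.

The error estimates that we know in the literature require more of the geometry. For smooth boundaries, the order in $L^2$ is $\sqrt\epsilon$, see Carbou, Fabrie \cite{CF}, Saito, Zhou \cite{SZ}. Lower orders, under conditions of cone type, were obtained for heat semigroups by Demuth, Kirsch, McGillivray \cite{DKM}. Estimates in Lipschitz settings are discussed in Agbanusi \cite{Ag} and Krzy\.zanowski, Malikova, Mucha, Piasecki \cite{KMMP}. A related subject is the perturbation of the domain, Savar\'e, Schimperna \cite{SS}, Burenkov, Lamberti \cite{BL}. For boundaries with modulus of continuity $\omega$, a displacement of size $t$ changes the Dirichlet eigenvalues by $O(\omega(t))$, \cite{BL}. As the boundary layer of the penalization has width $\sqrt\epsilon$, this suggests the order $\omega(\sqrt\epsilon)$, that is $\epsilon^{\alpha/2}$ in the H\"older case.

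Our purpose is to find the true order for the whole class $\mathcal{C}$. We prove that the error is $O(\rho(\epsilon))$ in $L^2(D)$ and $O(\sqrt{\rho(\epsilon)})$ in $H^1(D)$, where
$$
\rho(\epsilon)=\omega(\epsilon/s)=\min\{\omega(s),\ s\log(e/s)\}
$$
and the second equality determines $s$. For $\omega(t)=t^\alpha$, $\alpha<1$, this gives $(\epsilon|\log\epsilon|)^{\alpha/(1+\alpha)}$, which is better than $\epsilon^{\alpha/2}$ by a power of $\epsilon$. We also prove that $\rho$ is optimal, for every $\omega$.

The main tool is a Rellich inequality whose constant grows only as the logarithm of the second derivative of the boundary graph. It is obtained from a holomorphic vector field. Such fields were used in Rellich identities by Lanzani, Capogna, Brown \cite{LCB}; see also Agrawal, Alazard \cite{AA}, Carro, Naibo, Soria-Carro \cite{CNS} for Rellich estimates in graph domains. Our logarithmic field is suggested by the classical proof of Zygmund's $L\log L$ theorem, \cite[Ch. VII]{Zy}. The comparison of energies by translations is an idea that we take from \cite{SS}.

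The paper is organized as follows. Section 2 introduces the model and proves the main result, Proposition \ref{p:main}. In Section 3 we estimate the error in the associated shape optimization problems. The last section constructs the examples showing optimality. The arguments are specific to $\R^2$.

\section{The model and its approximation}

Let $D\subset\R^2$ be a bounded domain, $\Omega\subset D$ an open set and $f\in L^2(D)$ the load. The plate problem $\Delta\Delta y=f$ in $\Omega$, $y=\Delta y=0$ on $\partial\Omega$, is understood as the system
\begin{equation}\label{plate}
-\Delta y=z,\quad -\Delta z=f\quad\hbox{in }\Omega,\qquad y,z\in H^1_0(\Omega).
\end{equation}
Its solution is the limit constructed in the proof of \cite[Proposition 2.1]{TM}. The property $y\in H^2(\Omega)$, also stated there, may fail at reentrant corners, see Nazarov, Sweers \cite{NS}, and we do not use it. The approximating system is
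\begin{equation}\label{pen}
-\Delta y_\epsilon+V_\epsilon y_\epsilon=z_\epsilon,\quad
-\Delta z_\epsilon+V_\epsilon z_\epsilon=f\quad\hbox{in }D,\qquad y_\epsilon,z_\epsilon\in H^1_0(D).
\end{equation}
The basic choice is $V_\epsilon=\epsilon^{-1}(1-H_\Omega)$, where $H_A$ denotes the characteristic function of a set $A$.

Functions in $L^2(A)$ or $H^1_0(A)$ are extended by zero. We write $\|\cdot\|_A$ for the norm of $L^2(A)$. The norm and scalar product are $\|\cdot\|$, $(\cdot,\cdot)$ in $L^2(\R^2)$ and $\|\cdot\|_1$, $(\cdot,\cdot)_1$ in $H^1(\R^2)$. We set $d_A=\dist(\cdot,\partial A)$ and $U_\phi=\{\x;\ x_2>\phi(x_1)\}$. We shall use the Hardy inequality of Ancona \cite{An}: for every simply connected domain $U\neq\R^2$,
\begin{equation}\label{hardy}
\|v/d_U\|_U\leq 4\|\nabla v\|,\quad\forall v\in H^1_0(U).
\end{equation}

A \emph{modulus} is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(1)\geq1$. Then $\omega(t)/t$ is nonincreasing and $\omega(t)\geq\min\{t,1\}$. For $0<a\leq1$, let $\mathcal{O}(\omega,a)$ be the family of nonempty open sets $\Omega\subset D$ such that each point of $\partial\Omega$ is the origin of Cartesian coordinates in which
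\begin{equation}\label{chart}
\Omega\cap B(0,a)=U_\phi\cap B(0,a),\qquad |\phi(t)-\phi(t')|\leq\omega(|t-t'|),\quad\forall t,t'\in\R.
\end{equation}
Truncating $\phi$ between $\pm\min\{a,(2a-|t|)_+\}$ preserves (\ref{chart}). So we may suppose that $\phi$ has compact support and $|\phi|\leq1$. By compactness of the boundary, every $\Omega\subset D$ of class $\mathcal{C}$ belongs to some $\mathcal{O}(\omega,a)$.

We define
$$
\lambda(t)=\min\{\omega(t)/t,\ \log(e/t)\},\quad 0<t\leq1.
$$
The function $\lambda\geq1$ is nonincreasing and $t\lambda(t)$ increases strictly from $0$ to $1$. Throughout the paper, $\epsilon>0$ satisfies $\omega(\epsilon)\leq1$. There is then a unique $s=s(\epsilon)\in[\sqrt\epsilon,1]$ with $\omega(\epsilon/s)=s\lambda(s)$, and we put
\begin{equation}\label{rho}
r=\epsilon/s,\qquad \rho=\rho(\epsilon)=\omega(r)=s\lambda(s).
\end{equation}
Notice that $\epsilon\leq r\leq\sqrt\epsilon\leq s\leq\rho\leq\min\{1,\omega(\sqrt\epsilon)\}$.

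We begin with the Rellich inequality. The first bound in it is classical.

\begin{proposition}\label{p:rellich}
Let $\psi\in\mathcal{C}_0^\infty(\R)$, $|\psi|\leq1$, $P=U_\psi$ and $f\in L^2(\R^2)$. If $u\in H^1_0(P)$ solves $u-\Delta u=f$ in $P$, then
$$
\int_{\partial P}|\nabla u|^2d\sigma\leq C\min\big\{1+\|\psi'\|_\infty,\ \log(2+\|\psi''\|_\infty)\big\}\|f\|^2,
$$
with an absolute constant $C$.
\end{proposition}

\textbf{Proof.} We have $\|u\|_1\leq\|f\|$ and $\|\Delta u\|_P\leq2\|f\|$. Moreover $u\in H^2(P)$, since $\partial P$ is smooth, and flat outside a compact set. Identify $\x$ with $\zeta=x_1+ix_2$. Let $X\in\mathcal{C}^1(\overline P)$ be holomorphic in $P$, with $X$ and $X'$ bounded, and regard it as a vector field. The Cauchy--Riemann equations give
$$
\operatorname{div}\big(2(X\cdot\nabla u)\nabla u-|\nabla u|^2X\big)=2(X\cdot\nabla u)\Delta u .
$$
On $\partial P$, $\nabla u$ is parallel to the inner unit normal $\mathbf n$. Hence
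\begin{equation}\label{rel}
\int_{\partial P}|\nabla u|^2\,X\cdot\mathbf n\,d\sigma=-2\int_P(X\cdot\nabla u)\Delta u\,d\x\leq4\|f\|\,\big\||X|\nabla u\big\|_P .
\end{equation}
The choice $X=i$ proves the first bound.

For the second one, let $F$ map $P$ conformally onto the upper half-plane, with $F(\infty)=\infty$. By Schwarz reflection near infinity, we can normalize it so that $F(\zeta)=\zeta+O(1/\zeta)$ there, with a convergent Laurent series. By the Kellogg--Warschawski theorem, \cite[Ch. 3]{Po}, $F$ is smooth and $F'\neq0$ on $\overline P$. On the boundary, $(1+i\psi')F'$ is real and positive, so $\operatorname{Re}F'>0$. As $F'\to1$ at infinity, $\operatorname{Re}F'>0$ on $\overline P$ and we can write
$$
-\log F'=\Lambda+i\theta,\qquad|\theta|<\pi/2,\qquad\theta=\arctan\psi'\ \hbox{ on }\partial P .
$$
The functions $\Lambda$, $\theta$ and their gradients are bounded. For $Y=\operatorname{Im}F$, the maximum principle gives $|Y-x_2|\leq1$ in $P$.

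Put $N=2+\|\psi''\|_\infty$. We claim that
\begin{equation}\label{lower}
\Lambda\geq-\log(6N)\quad\hbox{in }\overline P .
\end{equation}
Let $\mathbf p=(t,\psi(t))$ and $\mathbf c=\mathbf p-\mathbf n/N$. If $\mathbf p+\mathbf h\in B(\mathbf c,1/N)$, then $-\mathbf h\cdot\mathbf n\geq N|\mathbf h|^2/2$. This implies
$$
h_2\leq\psi'(t)h_1-Nh_1^2/2\leq\psi(t+h_1)-\psi(t),
$$
so the disc $B(\mathbf c,1/N)$ does not meet $P$. In $P\cap B(\mathbf c,2/N)$ we have $0\leq Y\leq4$, and therefore $Y\leq4\log(N|\x-\mathbf c|)/\log2$ by the maximum principle. Both sides vanish at $\mathbf p$, whence $|F'(\mathbf p)|=|\nabla Y(\mathbf p)|\leq6N$. The maximum principle for $F'$ yields (\ref{lower}).

Next, a bounded harmonic function $v$ in $P$ satisfies $|\nabla v|\leq2\|v\|_\infty/d_P$. Thus $|\nabla\Lambda|=|\nabla\theta|\leq\pi/d_P$. For $x_2\geq5$ we also get $|F'-1|=|\nabla(Y-x_2)|\leq1/2$, so that $|\Lambda|\leq1$. Since $d_P$ is nondecreasing in $x_2$, integration along a vertical segment of length $6$ gives
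$$
|\Lambda|\leq1+6\pi/d_P\quad\hbox{in }P .
$$
Test the equation with $\Lambda^2u$ and apply (\ref{hardy}) to $\Lambda u$ and to $u$:
$$
\|\Lambda u\|_1^2=(f,\Lambda^2u)+\|u\nabla\Lambda\|_P^2\leq C\|f\|\,\|\Lambda u\|_1+C\|f\|^2 .
$$
Consequently,
\begin{equation}\label{weight}
\|\Lambda\nabla u\|_P\leq\|\Lambda u\|_1+\|u\nabla\Lambda\|_P\leq C\|f\| .
\end{equation}

We now take $X=i\big(\log(6eN)+\Lambda+i\theta\big)$ in (\ref{rel}). Since $\mathbf n=ie^{i\theta}$, (\ref{lower}) shows that
$$
X\cdot\mathbf n=\big(\log(6eN)+\Lambda\big)\cos\theta+\theta\sin\theta\geq\cos\theta+\theta\sin\theta\geq1 .
$$
On the other hand, $|X|\leq C\log N+|\Lambda|$, and (\ref{weight}) completes the proof.\quad$\Box$

\medskip

The next statement estimates the residual of the exact solution, in the case of an epigraph.

\begin{proposition}\label{p:graph}
Let $\phi$ have compact support and modulus $\omega$, with $|\phi|\leq1$, and let $K=\R^2\setminus U_\phi$. If $f\in L^2(\R^2)$ and $u\in H^1_0(U_\phi)$ solves $u-\Delta u=f$ in $U_\phi$, then, with an absolute constant $C$,
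$$
|(f,v)-(u,v)_1|^2\leq C\rho\,\|f\|^2\big(\|v\|_1^2+\epsilon^{-1}\|v\|_K^2\big),\quad\forall v\in H^1(\R^2).
$$
\end{proposition}

\textbf{Proof.} \emph{Step 1: a smooth comparison domain.} For $j\in\mathbb Z$, let
$$
I_j=[js,(j+1)s],\quad I_j^*=I_{j-1}\cup I_j\cup I_{j+1},\quad m_j=\max_{I_j}\phi,\quad m_j^*=\max_{I_j^*}\phi,\quad b_j=\max\{m_{j-1},m_j\}.
$$
Fix a smooth nondecreasing function $\Theta$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Define
$$
\psi(t)=b_j+(b_{j+1}-b_j)\Theta(t/s-j),\quad t\in I_j .
$$
Then $\psi\in\mathcal{C}^\infty_0(\R)$ and $|\psi|\leq1$. On $I_j$, $\psi$ is monotone and $\phi\leq m_j\leq\psi\leq m_j^*$. From $|b_{j+1}-b_j|\leq\min\{\omega(s),2\}$ we get $|\psi'|\leq C\omega(s)/s$ and $|\psi''|\leq C/s^2$.

Let $P=U_{\psi-\rho}$ and let $p\in H^1_0(P)$ solve $p-\Delta p=f$ in $P$. After a translation, Proposition \ref{p:rellich} gives
\begin{equation}\label{flux}
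\int_{\partial P}|\nabla p|^2d\sigma\leq C\lambda(s)\|f\|^2 .
\end{equation}
Choose an interval $I_j'\subset I_j$ of length $r$ containing a point where $\phi=m_j$. Since $\omega(r)=\rho$, the set
$$
S=\bigcup_j\ I_j'\times(-\infty,m_j-\rho]
$$
is contained in $K$. It does not meet $P$, because $\psi\geq m_j$ on $I_j$.

\emph{Step 2: a trace inequality.} For intervals $I'\subset I$ and $w\in H^1(I)$, one has
\begin{equation}\label{oned}
\sup_Iw^2\leq\frac2{|I'|}\int_{I'}w^2dt+2|I|\int_I|w'|^2dt .
\end{equation}
For $w\in\mathcal{C}_0^\infty(\R^2)$, set $\mathcal E(w)=\int_{\R^2}(|\nabla w|^2+\epsilon^{-1}H_Sw^2)\,d\x$. Let $\mathcal E_j$ be the same integral over $I_j^*\times\R$, so that $\sum_j\mathcal E_j=3\mathcal E(w)$. Take $k\in\{j-1,j,j+1\}$ with $m_k=m_j^*$ and apply (\ref{oned}) on horizontal lines to $I_k'\subset I_j^*$. As $1/r=s/\epsilon$, we obtain
\begin{equation}\label{column}
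\int_{-\infty}^{m_j^*-\rho}\sup_{x_1\in I_j}w^2(x_1,x_2)\,dx_2\leq6s\,\mathcal E_j .
\end{equation}
Summing over $j$ gives $\|w\|^2_{\R^2\setminus P}\leq18s^2\mathcal E(w)$.

On the arc of $\partial P$ lying over $I_j$ we use $d\sigma\leq dx_1+|dx_2|$. By the monotonicity of $\psi$, the integral of $w^2|dx_2|$ on this arc is bounded by (\ref{column}). The integral of $w^2dx_1$ is at most $7s\,\mathcal E_j$, by (\ref{column}) and
$$
w^2(x_1,\psi(x_1)-\rho)\leq\int_{-\infty}^{m_j^*-\rho}\big(s^{-1}w^2+s|\partial_2w|^2\big)dx_2 .
$$
Hence $\int_{\partial P}w^2d\sigma\leq39s\,\mathcal E(w)$. Green's formula, (\ref{flux}) and $s^2\leq s\lambda(s)=\rho$ now imply
\begin{equation}\label{resP}
|(f,w)-(p,w)_1|=\Big|\int_{\R^2\setminus P}fw\,d\x+\int_{\partial P}\frac{\partial p}{\partial\mathbf n}\,w\,d\sigma\Big|\leq C\sqrt\rho\,\|f\|\,\mathcal E(w)^{1/2}.
\end{equation}
By density, this bound holds for all $w\in H^1(\R^2)$.

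\emph{Step 3: comparison of energies.} Let $\mathcal I(v)=2(f,v)-\|v\|_1^2$. For $v\in H^1(\R^2)$, put $w=v-p$. Since $p=0$ on $S\subset K$, (\ref{resP}) gives
$$
\mathcal I(v)-\epsilon^{-1}\|v\|_K^2\leq\mathcal I(p)+2\big[(f,w)-(p,w)_1\big]-\mathcal E(w)\leq\mathcal I(p)+C\rho\|f\|^2 .
$$
The translate $\tilde p(\x)=p(x_1,x_2-\rho)$ belongs to $H^1_0(U_\psi)\subset H^1_0(U_\phi)$, and $u$ maximizes $\mathcal I$ on the latter space. As $\|p-\tilde p\|\leq\rho\|\nabla p\|\leq\rho\|f\|$, we have
$$
\mathcal I(p)=\mathcal I(\tilde p)+2(f,p-\tilde p)\leq\mathcal I(u)+2\rho\|f\|^2 .
$$
Combine the last two inequalities and replace $v$ by $u+tv$, $t\in\R$. Since $u=0$ a.e. on $K$,
$$
2t\big[(f,v)-(u,v)_1\big]-t^2\big(\|v\|_1^2+\epsilon^{-1}\|v\|_K^2\big)\leq C\rho\|f\|^2 .
$$
It remains to maximize with respect to $t$.\quad$\Box$

\medskip

We can now prove the main result. In order to include regularized penalizations, we allow any $V_\epsilon\in L^\infty(D)$ such that, for some $M\geq0$,
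\begin{equation}\label{V}
V_\epsilon\geq\frac1{2\epsilon}\ \hbox{ a.e. in }D\setminus\Omega,\qquad 0\leq V_\epsilon\leq\frac{M\rho(\epsilon)}{d_\Omega^2}\ \hbox{ a.e. in }\Omega .
\end{equation}
The basic choice satisfies (\ref{V}) with $M=0$.

\begin{proposition}\label{p:main}
Let $\Omega\in\mathcal{O}(\omega,a)$, $f\in L^2(D)$ and assume (\ref{V}). The solutions of (\ref{plate}) and (\ref{pen}) satisfy
\begin{align}
\|y_\epsilon-y\|+\|z_\epsilon-z\|&\leq C\rho(\epsilon)\|f\|,\label{L2}\\
\|\nabla(y_\epsilon-y)\|+\|\nabla(z_\epsilon-z)\|&\leq C\sqrt{\rho(\epsilon)}\,\|f\|,\label{H1}
\end{align}
where $C$ depends only on $D$, $a$ and $M$.
\end{proposition}

\textbf{Proof.} Denote by $R_\Omega f=z$ and $R_\epsilon f=z_\epsilon$ the solution operators. They are symmetric in $L^2(D)$, and bounded from $L^2(D)$ to $H^1_0(D)$ by a constant depending only on $D$. For $v\in H^1_0(D)$, write $|v|_\epsilon^2=\|\nabla v\|^2+(V_\epsilon v,v)$.

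Cover $\partial\Omega$ by discs $B(\x_i,a/4)$, $1\leq i\leq n$, with $\x_i\in\partial\Omega$ and $n\leq C$. Take $\chi_i\in\mathcal{C}_0^\infty(B(\x_i,a/2))$, with $\mathcal{C}^2$ norms at most $C$, such that $\chi_0=1-\sum_{i\geq1}\chi_i$ vanishes where $d_\Omega<a/8$. For $i\geq0$, put $u_i=\chi_iz$ and define $f_i=u_i-\Delta u_i$ in $\Omega$, $f_i=0$ elsewhere. Then $\|f_i\|\leq C\|f\|$ and
$$
\int_\Omega fv\,d\x-(\nabla z,\nabla v)=\sum_{i=0}^n\big[(f_i,v)-(u_i,v)_1\big],\quad\forall v\in H^1_0(D).
$$
The term $i=0$ vanishes, since $u_0$ has compact support in $\Omega$. For $i\geq1$, let $U_i$ be the epigraph given by (\ref{chart}) at $\x_i$. We have $u_i\in H^1_0(U_i)$ and $u_i-\Delta u_i=f_i$ in $U_i$. The $i$-th term does not change if $v$ is multiplied by a cut-off function supported in $B(\x_i,a)$ and equal to $1$ on $B(\x_i,a/2)$. By Proposition \ref{p:graph}, its absolute value is at most
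$$
C\sqrt\rho\,\|f\|\big(\|v\|_1^2+\epsilon^{-1}\|v\|^2_{D\setminus\Omega}\big)^{1/2}\leq C\sqrt\rho\,\|f\|\,|v|_\epsilon .
$$

For $i\geq1$ we also have $d_\Omega=d_{U_i}$ on $\Omega\cap B(\x_i,a/2)$. Applying (\ref{hardy}) to these $u_i$, and using $d_\Omega\geq a/8$ on the support of $u_0$, we get $\|z/d_\Omega\|_\Omega\leq C\|f\|$. Hence
\begin{equation}\label{inside}
(V_\epsilon z,z)\leq C\rho\|f\|^2 .
\end{equation}

The error $\xi=z_\epsilon-z$ satisfies
$$
(\nabla\xi,\nabla v)+(V_\epsilon\xi,v)=\Big[\int_\Omega fv\,d\x-(\nabla z,\nabla v)\Big]+\int_{D\setminus\Omega}fv\,d\x-(V_\epsilon z,v).
$$
The middle term is bounded by $\sqrt{2\epsilon}\,\|f\|\,|v|_\epsilon$. Taking $v=\xi$, we obtain $|\xi|_\epsilon\leq C\sqrt\rho\,\|f\|$. Expanding $|z_\epsilon-z|_\epsilon^2$ and using the two equations, we find moreover
\begin{equation}\label{identity}
(f,z_\epsilon-z)=|z_\epsilon-z|_\epsilon^2-(V_\epsilon z,z).
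\end{equation}
By (\ref{inside}), $|(f,(R_\epsilon-R_\Omega)f)|\leq C\rho\|f\|^2$ for every $f$. By symmetry, the norm of $R_\epsilon-R_\Omega$ in $L^2(D)$ is at most $C\rho$. This proves both estimates for $z_\epsilon-z$. Those for the deflection follow from
$$
y_\epsilon-y=(R_\epsilon-R_\Omega)z+R_\epsilon(z_\epsilon-z).\quad\Box
$$

\begin{remark}\label{r:holder}
Let $A\geq1$ and let $\epsilon$ be small. If $\omega(t)=At$, then $s=\sqrt\epsilon$ and $\rho=A\sqrt\epsilon$. This case needs only the classical part of Proposition \ref{p:rellich}. If $\omega(t)=At^\alpha$, $0<\alpha<1$, then $\lambda(s)=\log(e/s)\asymp|\log\epsilon|$ and (\ref{rho}) gives $\rho^{1+1/\alpha}=A^{1/\alpha}\epsilon\log(e/s)$. Thus
$$
\rho(\epsilon)\asymp\big(\epsilon|\log\epsilon|\big)^{\alpha/(1+\alpha)} .
$$
Here $\asymp$ means that the ratio stays between two positive constants.
\end{remark}

In \cite{NT}, \cite{TM} the geometry is described by a function $g\in\mathcal{C}(\overline D)$ and $H_\Omega$ is replaced by $H^\epsilon(g)$, where $H^\epsilon(t)=1-\frac12e^{-t/\epsilon}$ for $t\geq0$ and $H^\epsilon(t)=\frac12e^{t/\epsilon}$ for $t<0$. We assume that, for some $\kappa>0$,
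\begin{equation}\label{g}
g\geq\kappa d_\Omega\ \hbox{ in }\Omega,\qquad g\leq-\kappa d_\Omega\ \hbox{ in }D\setminus\Omega .
\end{equation}
The signed distance is always such a function, with $\kappa=1$.

\begin{corollary}\label{c:reg}
If $\Omega\in\mathcal{O}(\omega,a)$ and (\ref{g}) holds, then (\ref{L2}), (\ref{H1}) are valid for $V_\epsilon=\epsilon^{-1}(1-H^\epsilon(g))$, with $C=C(D,a,\kappa)$.
\end{corollary}

\textbf{Proof.} Outside $\Omega$, $H^\epsilon(g)\leq1/2$. In $\Omega$, $V_\epsilon\leq(2\epsilon)^{-1}e^{-\kappa d_\Omega/\epsilon}\leq\epsilon(\kappa d_\Omega)^{-2}$. So (\ref{V}) holds with $M=\kappa^{-2}$.\quad$\Box$

\section{Shape optimization problems and their approximation}

Let $\mathcal{O}\subset\mathcal{O}(\omega,a)$ be any nonempty admissible family. Its members may have different numbers of holes. To each $\Omega\in\mathcal{O}$ we attach a function $g$ satisfying (\ref{g}), with $\kappa$ fixed, and we take $V_\epsilon$ as in Corollary \ref{c:reg}. Following \cite{TM}, we compare the minimization over $\mathcal{O}$ of
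$$
j(\Omega)=\int_\Omega J(\x,y)\,d\x\qquad\hbox{and}\qquad j_\epsilon(\Omega)=\int_DH^\epsilon(g)J(\x,y_\epsilon)\,d\x .
$$
Here $J$ is measurable in $\x$, $J(\cdot,0)\in L^\infty(D)$, and $J(\x,\cdot)$ is Lipschitz on bounded intervals, uniformly in $\x$.

\begin{proposition}
There is $C=C(D,a,\kappa,J,\|f\|)$ such that $|j_\epsilon(\Omega)-j(\Omega)|\leq C\rho(\epsilon)$ for all $\Omega\in\mathcal{O}$. In particular, the optimal values differ by at most $C\rho(\epsilon)$. If $\Omega^*\in\mathcal{O}$ satisfies $j_\epsilon(\Omega^*)\leq\inf_{\mathcal{O}}j_\epsilon+\delta$, then
$$
j(\Omega^*)\leq\inf_{\mathcal{O}}j+\delta+2C\rho(\epsilon).
$$
\end{proposition}

\textbf{Proof.} By comparison with the Dirichlet problem in a disc containing $D$, the functions $y$, $y_\epsilon$ are bounded in $L^\infty(D)$ by $C\|f\|$. Therefore
$$
|j_\epsilon(\Omega)-j(\Omega)|\leq C\|y_\epsilon-y\|+C\int_De^{-\kappa d_\Omega/\epsilon}d\x .
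$$
If $d_\Omega(\x)<t\leq a/8$, then $|x_1|<a$ and $|x_2-\phi(x_1)|\leq t+\omega(t)$ in one of the $n$ charts used for Proposition \ref{p:main}. So $\{\x\in D;\ d_\Omega(\x)<t\}$ has area at most $C\omega(t)$. This is also true for $t>a/8$, since then $\omega(t)\geq a/8$. By concavity,
$$
\int_De^{-\kappa d_\Omega/\epsilon}d\x\leq C\int_0^\infty e^{-t}\omega(\epsilon t/\kappa)\,dt\leq C\omega(\epsilon)\leq C\rho(\epsilon).
$$
Corollary \ref{c:reg} gives the first assertion, which implies the others.\quad$\Box$

\begin{remark}
The same conclusions hold for the costs $\int_EJ(\x,y)\,d\x$ and $\int_EJ(\x,y_\epsilon)\,d\x$, with a fixed measurable set $E\subset D$. Only the term $C\|y_\epsilon-y\|$ appears in this case.
\end{remark}

\section{Examples}

In this section $f=1$ and $V_\epsilon=\epsilon^{-1}(1-H_\Omega)$. After a translation, fix $b\in(0,1)$ and a smooth domain $\Omega_0$, with or without holes, such that
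$$
\overline\Omega_0\cup[-3b,3b]^2\subset D,\qquad\Omega_0\cap(-3b,3b)^2=(-3b,3b)\times(0,3b).
$$
We call \emph{profile} a function $\phi$ with modulus $\omega$, supported in $[-b,b]$, with $-b\leq\phi\leq0$. The domain
$$
\Omega(\phi)=\Omega_0\cup\{\x;\ \phi(x_1)<x_2\leq0\}
$$
coincides with $U_\phi$ in $(-3b,3b)^2$ and with $\Omega_0$ outside $[-b,b]^2$. Hence it belongs to $\mathcal{O}(\omega,a)$ for all $a\leq a_0$, where $a_0>0$ depends only on $\Omega_0$ and $b$.

\medskip

\textbf{Example 1.}

The complement of the domain will have a row of steep peaks, with thin teeth on their slopes. The exact solution vanishes on the teeth, but they are too thin for the penalization to enforce this. With $s$, $r$ from (\ref{rho}), let
$$
\ell=\sqrt s,\qquad L=\lambda(\ell)/2,\qquad T=Ls,\qquad m=\lfloor\ell/(96T)\rfloor .
$$
Since $\frac12\leq L\leq\frac12\log(e/\ell)$, we have $L\ell\to0$ and $me^{-L}\to\infty$ as $\epsilon\to0$. Given a closed interval $I\subset[-b,b]$ of positive length, we take $\epsilon$ so small that
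\begin{equation}\label{small}
8\ell\leq|I|,\qquad L\ell\leq b,\qquad m\geq4e^L .
\end{equation}
Choose $t_0<\dots<t_n$ in $I$, with step $2\ell$ and $n-1\geq|I|/(4\ell)$. Let $\phi^0(t)=-L\dist(t,\{t_0,\dots,t_n\})$ on $[t_0,t_n]$, $\phi^0=0$ elsewhere, and
$$
\phi^1(t)=T\sum_{j=1}^{n-1}\sum_{k=2}^m\Big(1-\frac{|t-t_j-2ks|}r\Big)_+,\qquad\phi_{\epsilon,I}=\phi^0+\phi^1 .
$$
The supports of the terms in $\phi^1$ do not overlap, since $r\leq s\leq2T$ and
\begin{equation}\label{size}
(2k+1)(s+T)\leq8kT\leq\frac{k\ell}{12m},\qquad2\leq k\leq m .
\end{equation}
On these supports, $\phi^0\leq-3T$. The moduli of continuity of $\phi^0$ and $\phi^1$ are at most $L\min\{t,\ell\}$ and $T\min\{t/r,1\}$. Both are bounded by $\omega(t)/2$, because $\omega$ is concave, $L\ell\leq\omega(\ell)/2$ and $T\leq s\lambda(s)/2=\omega(r)/2$. Thus $\phi_{\epsilon,I}$ is a profile.

\begin{proposition}\label{p:lower}
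Assume (\ref{small}). Let $\phi$ be a profile equal to $\phi_{\epsilon,I}$ on $I$, and $\Omega=\Omega(\phi)$. Then
$$
\|y_\epsilon-y\|_\Omega\geq c|I|T,\qquad\|\nabla(y_\epsilon-y)\|^2\geq c|I|T-C\epsilon,
$$
where $c,C>0$ depend only on $D$, $\Omega_0$ and $b$.
\end{proposition}

\textbf{Proof.} Let $Z=\{\x;\ \phi^0(x_1)<x_2\leq\phi_{\epsilon,I}(x_1)\}$ be the union of the teeth. It is disjoint from $\Omega$, and $W=\Omega\cup Z$ is open. Put $h=R_Wz$. By the maximum principle and Hopf's lemma in $\Omega_0$,
\begin{equation}\label{hopf}
h\geq R_{\Omega_0}R_{\Omega_0}1\geq cx_2\quad\hbox{in }[-b,b]\times(0,b].
\end{equation}

\emph{Step 1.} We show that
\begin{equation}\label{mass}
\epsilon^{-1}\|h\|_Z^2\geq c|I|T .
\end{equation}
Move the origin to a peak $(t_j,0)$, $1\leq j\leq n-1$, and write $\x=\ell\tau(\sin\vartheta,\cos\vartheta)$. In the disc $\tau<1$, $W$ is the sector $|\vartheta|<\vartheta_0=\pi/2+\arctan L$. The exponent $\gamma=\pi/(2\vartheta_0)\in(1/2,1)$ satisfies $2\gamma-1=\vartheta_0^{-1}\arctan(1/L)\leq1/L$. The function
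$$
\beta=\tau^\gamma\cos\gamma\vartheta+2\tau^{3\gamma}\cos3\gamma\vartheta=\tau^\gamma\cos\gamma\vartheta\,\big[1+2\tau^{2\gamma}(2\cos2\gamma\vartheta-1)\big]
$$
is harmonic in the sector and vanishes on its sides. For $\tau=1$ we have $\beta\leq3$, and $\beta>0$ only if $\cos2\gamma\vartheta>1/4$, which implies $x_2>\ell/4$. As $h\geq0$ is superharmonic, (\ref{hopf}) gives $h\geq c\ell\beta$ in the sector. In particular,
$$
h\geq c\ell\tau^\gamma\cos\gamma\vartheta\quad\hbox{for }\tau\leq1/12 .
$$

The part of the $k$-th tooth where $x_2+Lx_1\geq T/2$ has area $rT/4$. Its points satisfy $\tau\leq k/(12m)$, by (\ref{size}). Their distance to the line $x_2=-Lx_1$ is at least $T/(2\sqrt{1+L^2})\geq s/5$, whence $\cos\gamma\vartheta=\sin\gamma(\vartheta_0-\vartheta)\geq cs/(\ell\tau)$. On this part, therefore, $h\geq cs(k/m)^{\gamma-1}$. Since $rs=\epsilon$ and $Tm\geq c\ell$, the teeth of one peak contribute to the left side of (\ref{mass}) at least
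$$
cTs\sum_{k=2}^m\Big(\frac km\Big)^{2\gamma-2}\geq cs\ell\sum_{k=2}^m\frac1k\Big(\frac km\Big)^{1/L}\geq\frac{cs\ell}e\sum_{me^{-L}\leq k\leq m}\frac1k .
$$
By (\ref{small}), the last sum is at least $L-\log(1+e^L/m)\geq L/2$. So each peak contributes at least $c\ell T$, and (\ref{mass}) follows by summing over $j$.

\emph{Step 2.} Let $\eta=\min\{1,\dist(\cdot,W)/s\}$. We claim that
\begin{equation}\label{teeth}
\epsilon^{-1}\|v\|_Z^2\leq C\big(\|\nabla v\|^2+\epsilon^{-1}\|\eta v\|^2\big),\quad\forall v\in H^1_0(D).
\end{equation}
In the coordinates of Step 1, let $A_k=[-(2k+1)T,-(2k-2)T]$ and
$$
Q_k=[(2k-4)s,(2k+1)s]\times A_k,\qquad Q_k'=[(2k-4)s,(2k-3)s]\times A_k .
$$
The $k$-th tooth $Z_k$ lies in $Q_k$ and its horizontal sections have length at most $2r$. By (\ref{oned}),
$$
\epsilon^{-1}\|v\|^2_{Z_k}\leq4s^{-2}\|v\|^2_{Q_k'}+20\|\nabla v\|^2_{Q_k}.
$$
On $Q_k'$ we have $x_2\leq-L|x_1|-T$, so $\eta\geq L/\sqrt{1+L^2}\geq1/3$ there. Moreover, $s^{-2}\leq\epsilon^{-1}$ and the rectangles $Q_k$ of all the peaks have bounded overlap. This proves (\ref{teeth}).

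\emph{Step 3.} Let $u=R_\epsilon z$ and let $w\in H^1_0(W)$ solve $-\Delta w+\epsilon^{-1}H_Zw=z$ in $W$. The function $u\geq0$ solves the same equation in $W$. The maximum principle gives $0\leq z\leq z_\epsilon$ and $0\leq w\leq u\leq y_\epsilon$. The difference $q=h-w\in H^1_0(W)$ satisfies $-\Delta q=\epsilon^{-1}H_Zw$ in $W$, and $\eta q=0$. By (\ref{teeth}),
$$
\epsilon^{-1}\|q\|_Z^2\leq C\|\nabla q\|^2\leq C\epsilon^{-1}\|w\|_Z\|q\|_Z .
$$
Thus $\|h\|_Z\leq C\|w\|_Z\leq C\|u\|_Z$, and (\ref{mass}) yields
\begin{equation}\label{massu}
\epsilon^{-1}\|y_\epsilon\|_Z^2\geq\epsilon^{-1}\|u\|_Z^2\geq c|I|T .
\end{equation}
We apply (\ref{identity}) with the load $z$ in place of $f$. Since $V_\epsilon y=0$ and $y=0$ a.e. on $Z$,
$$
(z,y_\epsilon-y)\geq(z,u-y)=|u-y|_\epsilon^2\geq\epsilon^{-1}\|u\|_Z^2\geq c|I|T .
$$
As $z$ vanishes outside $\Omega$ and $\|z\|\leq C$, the first assertion follows.

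\emph{Step 4.} Let $\xi=y_\epsilon-y$. In $D\setminus\overline W$ we have $\xi=y_\epsilon$ and $V_\epsilon=1/\epsilon$. Testing the equation of $y_\epsilon$ with $\eta^2y_\epsilon$, we get
$$
\epsilon^{-1}\|\eta\xi\|^2\leq\big(\|z_\epsilon\|+2s^{-1}\|\nabla\xi\|\big)\|\eta\xi\| .
$$
Hence $\epsilon^{-1}\|\eta\xi\|^2\leq C\epsilon+8\|\nabla\xi\|^2$. Now (\ref{teeth}), with $v=\xi$, and (\ref{massu}) give the second assertion.\quad$\Box$

\begin{corollary}\label{c:sharp}
Let $\omega$ be any modulus and $a\leq a_0$. Along a sequence $\epsilon\to0$, we have
$$
\sup_{\Omega\in\mathcal{O}(\omega,a)}\|y_\epsilon-y\|_{L^2(\Omega)}\asymp\rho(\epsilon),\qquad
\sup_{\Omega\in\mathcal{O}(\omega,a)}\|y_\epsilon-y\|_{H^1(D)}\asymp\sqrt{\rho(\epsilon)} .
$$
If $\lambda(t^2)/\lambda(t)$ is bounded near $0$, these relations hold for all small $\epsilon$. This is the case for $\omega(t)=At^\alpha$, $0<\alpha\leq1$.
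\end{corollary}

\textbf{Proof.} The upper bounds come from Proposition \ref{p:main}. For the lower ones, use Proposition \ref{p:lower} with $I=[-b,b]$. The term $C\epsilon$ is negligible since $T\geq\sqrt\epsilon/2$, and
$$
T=\frac{\lambda(\ell)}{2\lambda(\ell^2)}\,\rho(\epsilon).
$$
This settles the case of a bounded ratio.

For an arbitrary $\omega$, there are arbitrarily small $\ell$ with $\lambda(\ell^2)\leq3\lambda(\ell)$. Otherwise we would have, for some $t\in(0,1)$ and all $k$,
$$
3^k\leq\lambda(t^{2^k})\leq1+2^k\log(1/t),
$$
which is impossible. Each such $s=\ell^2$ equals $s(\epsilon)$ for $\epsilon=s\,\omega^{-1}(s\lambda(s))$. We obtain a sequence $\epsilon\to0$ along which $T\geq\rho(\epsilon)/6$.\quad$\Box$

\medskip

\textbf{Example 2.}

The domains in Example 1 depend on $\epsilon$. We show that no better order holds throughout $\mathcal{O}(\omega,a)$ even if the constant is allowed to depend on the domain.

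\begin{corollary}
Let $\omega$ be any modulus, $a\leq a_0$, and let $\delta(\epsilon)>0$ tend to $0$ with $\epsilon$. There is a fixed domain $\Omega\in\mathcal{O}(\omega,a)$ such that
$$
\limsup_{\epsilon\to0}\frac{\|y_\epsilon-y\|_{L^2(\Omega)}}{\delta(\epsilon)\rho(\epsilon)}=\limsup_{\epsilon\to0}\frac{\|y_\epsilon-y\|^2_{H^1(D)}}{\delta(\epsilon)\rho(\epsilon)}=\infty .
$$
\end{corollary}

\textbf{Proof.} Take disjoint closed intervals $I_k\subset[-b,b]$, $k\geq1$, of positive length. From the sequence found in Corollary \ref{c:sharp}, select $\epsilon_k\to0$ so small that (\ref{small}) holds for $I_k$, that $\delta(\epsilon_k)\leq|I_k|/k$, and that $C\epsilon_k\leq c|I_k|T/2$ in Proposition \ref{p:lower}. The function $\phi=\inf_k\phi_{\epsilon_k,I_k}$ is a profile and equals $\phi_{\epsilon_k,I_k}$ on $I_k$. For $\Omega=\Omega(\phi)$ and $\epsilon=\epsilon_k$, both quotients are at least $ck/12$.\quad$\Box$

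\medskip

In particular, for H\"older boundaries the power of the logarithm in Remark \ref{r:holder} cannot be lowered, even for a single plate under a constant load.

\end{document}
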